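# Convergence of the Delayed LMS Algorithm: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When the coefficients of an LMS filter are updated with a fixed delay, their mean may converge steadily, converge with oscillations, or diverge. Under the usual independence assumption, a theorem of Haimi-Cohen, Herzberg and Be'ery gives the exact range of step sizes for each behavior, the best convergence ratio, and a bound on the period of oscillation. We derive the whole theorem from one explicit factorization of the characteristic polynomial. We also deduce their two theorems on the excess mean square error, within their approximate model of that error and assuming that the minimal mean square error is nonzero.

## 1. INTRODUCTION

In a pipelined adaptive filter, or in an equalizer that must wait for a decoder, the error signal arrives $d$ samples late. Using it when it arrives gives the delayed LMS (DLMS) algorithm. The main result of [1], its Theorem 1, describes the convergence of the mean of the DLMS coefficients. It rests on a lemma about the roots of

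$$P(z)=z^{d+1}-z^d+\sigma ,$$

which, among other things, orders the magnitudes of all the roots by their arguments. The proofs are deferred in [1] to a longer account, which we have not seen.

The stability threshold of $P$ is due to Levin and May [2] and, in adaptive filtering, to Kabal [3]. Kuruklis [4] and Papanicolaou [5] treat a more general trinomial. The shortest derivation known to us locates the roots for small $\sigma$, finds every $\sigma$ that puts a root on the unit circle, differentiates the roots to show that all crossings are outward, and appeals to continuity of the roots. A recent version is in [6, Appendix C]. That argument yields only the threshold. The statements on rate and oscillation also require identifying the largest root inside the circle. Arjevani, Shamir and Srebro [7, Lemma 1] do this by complex analysis for $\sigma\le 1/(20(d+1))$.

Here one step does both jobs, over the whole range of convergence. We write $P$ as a quadratic times a polynomial whose coefficients, after scaling, are positive and increasing. The roots of the second factor are then small, and the theorem is read off from the quadratic. No perturbation, continuation or counting of roots is needed.

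The ingredients are classical. The factorization is the formula for the finite sum $\sum y^k\sin k\theta$ [8, §1.353]. The bound on the second factor is the Eneström–Kakeya theorem (see [9]), whose short proof we include. The sine ratios that we use describe the stability boundary in [4], and in Chebyshev form in [6]. Our contribution is to combine them so that they isolate the largest roots; we know of no earlier proof along these lines.

Section 2 sets up the problem. Section 3 proves the main theorem. Section 4, which is not needed for that proof, applies it to the excess mean square error (EMSE). Section 5 concludes.

## 2. PROBLEM FORMULATION

Fix an integer delay $d\ge1$ and a step size $\mu>0$. An $N$-tap DLMS filter with input vector $x(t)$ and desired signal $g(t)$ obeys

$$w(t+1)=w(t)+\mu\,x(t-d)\,\big[g(t-d)-x(t-d)^Tw(t-d)\big],\qquad t\ge d. \tag{1}$$

No update is available earlier, so $w(0)=\dots=w(d)$ is a given vector.

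As in [1], the pairs $(x(t),g(t))$, $t\ge0$, are independent and identically distributed, with zero mean and finite second moments, and $R=E\{x(t)x(t)^T\}$ is positive definite. Write $R=QMQ^T$, where $Q$ is orthogonal and $M=\operatorname{diag}(m_1,\dots,m_N)$ with $m_1\ge\dots\ge m_N>0$. Let $w^*=R^{-1}E\{x(t)g(t)\}$ be the Wiener filter, and put $u(t)=Q^T(w(t)-w^*)$.

The two thresholds of the theory are

$$T_0=2\sin\frac{\pi}{4d+2},\qquad T_1=\frac{d^d}{(d+1)^{d+1}} .$$

We write $\rho=\rho(\sigma)$ for the largest magnitude of a root of $P$. The *convergence ratio* of a sequence $v(t)\to0$ is $\limsup|v(t)|^{1/t}$.

## 3. CONVERGENCE OF THE COEFFICIENTS MEAN

The vector $w(t-d)$ depends only on data from before time $t-d$, so it is independent of $(x(t-d),g(t-d))$. Taking expectations in (1), we find that $v(t)=E\{u_i(t)\}$ satisfies

$$v(t+1)=v(t)-\sigma v(t-d)\quad(t\ge d),\qquad v(0)=\dots=v(d), \tag{2}$$

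with $\sigma=\mu m_i$. The characteristic polynomial of (2) is $P$.

**Lemma 1.** *We have $T_1<T_0$. If $\sigma\ge T_0$, then $\rho\ge1$. If $0<\sigma<T_0$, there is an $r\in(0,1)$ such that two roots of $P$ have product $r^2$ and the other $d-1$ have magnitude less than $r^2$. The two roots are as follows.*

1. *For $\sigma<T_1$ they are real, with $0<x_2<d/(d+1)<x_1<1$.*
2. *For $\sigma=T_1$ both equal $r=d/(d+1)$.*
3. *For $\sigma>T_1$ they are $re^{\pm j\theta}$, with $r>d/(d+1)$ and $0<\theta<\pi/(2d+1)$.*

**Proof.** *The factorization.* For $c>\cos\frac{\pi}{d+1}$ define

$$s_0=0,\qquad s_1=1,\qquad s_{k+1}=2c\,s_k-s_{k-1}. \tag{3}$$

Thus $s_k$ is $\sin k\theta/\sin\theta$, $k$, or $\sinh k\theta/\sinh\theta$, according as $c$ is $\cos\theta$, $1$, or $\cosh\theta$. In particular $s_1,\dots,s_{d+1}>0$. The ratios $q_k=s_k/s_{k+1}$ satisfy

$$q_0=0,\qquad q_k=\frac1{2c-q_{k-1}}>0\quad(1\le k\le d).$$

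By induction on $k$, each of $q_1,\dots,q_d$ is strictly decreasing in $c$, and $q_0<q_1<\dots<q_d$. Hence both

$$r=q_d\qquad\text{and}\qquad \sigma(c)=\frac{r^d}{s_{d+1}}=r^d\,q_1\cdots q_d \tag{4}$$

are continuous and strictly decreasing in $c$. As $c\to\infty$, every $q_k\to0$, so $\sigma(c)\to0$. As $c\downarrow\cos\frac{\pi}{d+1}$, we have $s_d\to1$ and $s_{d+1}\to0$, so $\sigma(c)\to\infty$. We may therefore choose $c$ so that $\sigma(c)$ is the given $\sigma$.

Put $S(y)=s_1+s_2y+\dots+s_dy^{d-1}$. By (3),

$$(1-2cy+y^2)\,S(y)=1-s_{d+1}y^d+s_dy^{d+1}.$$

Multiply by $\sigma$. Since $\sigma s_{d+1}=r^d$ and $\sigma s_d=r^{d+1}$, we obtain

$$\boxed{\,P(ry)=\sigma\,(1-2cy+y^2)\,S(y).\,} \tag{5}$$

*The quadratic factor.* It gives $P$ the two roots $r(c\pm\sqrt{c^2-1})$, whose product is $r^2$. Evaluate (4) at two points:

- At $c=1$ we have $s_k=k$, so $r=d/(d+1)$ and $\sigma=T_1$.
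- At $c=\cos\theta_0$, where $\theta_0=\pi/(2d+1)$, we have $\sin d\theta_0=\sin(d+1)\theta_0=\cos(\theta_0/2)$. So $r=1$ and $\sigma=\sin\theta_0/\cos(\theta_0/2)=T_0$.

By monotonicity, $T_1<T_0$, and $r\ge1$ exactly when $\sigma\ge T_0$. In that case one of the two roots has magnitude at least $1$. Case 2 is $c=1$, and case 3 is $\cos\theta_0<c<1$. Case 1 is $c>1$, where the two roots are distinct and positive. They are less than $1$ because $x^d(1-x)=\sigma>0$. By Rolle's theorem they enclose $d/(d+1)$, the only positive zero of $P'$.

*The other factor.* Since $q_k<r$ for $k<d$, the coefficients $h_k=s_kr^{k-1}$ of $S(ry)$ satisfy $0=h_0<h_1<\dots<h_d$. Suppose that $S(ry)=0$ with $|y|\ge1$. Multiplying by $(1-y)y^{-d}$ gives

$$\sum_{k=1}^{d}(h_k-h_{k-1})\,y^{k-1-d}=h_d .$$

The weights $h_k-h_{k-1}$ are positive and sum to $h_d$, and each power of $y$ here has magnitude at most $1$. So each power equals $1$, and the term $k=d$ forces $y=1$. This is impossible, since $S(r)>0$. Thus the zeros of $S$ have magnitude less than $r$, and by (5) the remaining roots of $P$ have magnitude less than $r^2$. ∎

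We can now prove Theorem 1 of [1]. A component with $u_i(0)=0$ has mean zero at all times, so the statements about rates concern the other components.

**Theorem 1.** *Under the assumptions of Section 2, $E\{u(t)\}$ converges for every initial vector if and only if $0<\mu m_1<T_0$, and its limit is then $0$.*

*Let $u_i(0)\ne0$ and $\sigma=\mu m_i<T_0$. Then $v(t)=E\{u_i(t)\}$ converges linearly with ratio $\rho=\rho(\sigma)$. We have $d/(d+1)\le\rho<1$, and the best ratio $d/(d+1)$ is attained exactly at $\sigma=T_1$. Moreover, for some real $A\neq0$:*

1. *If $\sigma<T_1$, the convergence is non-oscillatory: $v(t)\sim A\rho^t$. Here $\rho<1-\sigma$, and $(1-\sigma)/\rho\to1$ as $\sigma\to0$.*
2. *If $\sigma=T_1$, it is non-oscillatory: $v(t)\sim At\rho^t$.*
3. *If $\sigma>T_1$, it is oscillatory: $v(t)=\rho^t[A\cos(\theta t+\varphi)+o(1)]$, with period $2\pi/\theta>4d+2>2(d+1)$.*

**Proof.** We use the generating function of (2), as in [7]:

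$$V(\xi)=\sum_{t\ge0}v(t)\xi^t=\frac{v(0)}{1-\xi+\sigma\xi^{d+1}}=\frac{v(0)}{\prod_\zeta(1-\zeta\xi)} , \tag{6}$$

where $\zeta$ runs over the roots of $P$, with multiplicity. Let $v(0)\neq0$. Then every root $\zeta$ gives a pole at $1/\zeta$ whose order is the multiplicity of $\zeta$.

If $v(t)$ converges, (2) forces the limit to be $0$. Then the series converges for $|\xi|<1$ and $(1-|\xi|)V(\xi)\to0$ as $|\xi|\uparrow1$, so $V$ has no pole in $|\xi|\le1$. Hence $\rho<1$, and $\sigma<T_0$ by Lemma 1.

Conversely, let $\sigma<T_0$. In the three cases of Lemma 1, the only roots of largest magnitude are, respectively, $x_1$, the double root $d/(d+1)$, and the pair $re^{\pm j\theta}$. This gives the bounds on $\rho$ and the case of equality. Expanding (6) in partial fractions gives the three asymptotic formulas, with $A\ne0$ because no pole cancels. In case 3 we have $0<\theta<\pi/3$, so the cosine exceeds $1/2$ and falls below $-1/2$ in every period. In all cases, therefore, $v(t)\to0$ with ratio exactly $\rho$. Applying this to each component proves the first assertion.

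Finally, in case 1 we have $1-\rho=\sigma/\rho^d$ and $1/e<(d/(d+1))^d<\rho^d<1$. Therefore

$$1-e\sigma<\rho<1-\sigma ,$$

which proves the remaining claims. ∎

If $v(0),\dots,v(d)$ are chosen freely, the numerator in (6) becomes a polynomial of degree at most $d$. The convergence criterion is unchanged, and so are the asymptotic formulas, except on a proper subspace of initial values where $A=0$.

The proof also shows how the ratio varies with the step size. On $(0,T_1]$ it is strictly decreasing, being the inverse of the decreasing function $x^d(1-x)$ on $[d/(d+1),1)$. On $[T_1,T_0)$ it equals $r$, so it is strictly increasing by (4). The ordering of all the roots by argument, stated in the lemma of [1], is neither used nor proved here.

## 4. CONVERGENCE OF THE EMSE

Assume $\mu m_1\le T_1$. Let $z_i=\rho(\mu m_i)$, $Z=\operatorname{diag}(z_i)$ and $m=(m_1,\dots,m_N)^T$. Let $\Phi$ be the mean square error of the Wiener filter, and assume $\Phi>0$.

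In [1], $E\{u(t)u(t-d)^T\}$ is approximated by $Z^dE\{u(t-d)u(t-d)^T\}$, and transient terms are dropped. This gives the following model for the diagonal $o(t)$ of $E\{u(t)u(t)^T\}$ [1, eqs. (21), (23)]:

$$o(t+1)=o(t)-B\,o(t-d)+\mu^2\Phi\,m,\qquad \mathrm{EMSE}(t)=m^To(t), \tag{7}$$

$$B=2\mu Z^dM-\alpha\mu^2M^2-\mu^2mm^T .$$

Here $\alpha=2$ for Gaussian input and $\alpha=0$ for white binary input, and $o(0)=\dots=o(d)$ has nonnegative entries. Like their counterparts in [1], the next two theorems concern the model (7). We make no claim about its accuracy.

Put $a_i=1-z_i=\mu m_iz_i^{-d}$. By Section 3, $0<a_N\le\dots\le a_1\le1/(d+1)$. Define

$$\tau=\operatorname{tr}(I-Z)=\mu\operatorname{tr}(MZ^{-d}),\qquad H=\sum_{i=1}^N\frac{a_i}{2-\alpha a_i}.$$

Let $\beta$ be the average of the $a_i$ with the positive weights $a_i/(2-\alpha a_i)$. Then

$$1-z_N\le\beta\le1-z_1,\qquad H=\frac{\tau}{2-\alpha\beta}. \tag{8}$$

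**Theorem 2.** *In the model (7), with $\mu m_1\le T_1$ and $\Phi>0$, if $\mathrm{EMSE}(t)$ converges, then*

$$\mathrm{EMSE}(\infty)=\frac{\tau\,\Phi}{2-\alpha\beta-\tau}.$$

**Theorem 3.** *Under the same assumptions, $\mathrm{EMSE}(t)$ converges if and only if $\tau<2-\alpha\beta$. In particular, $\tau<2-\alpha(1-z_N)$ is necessary and $\tau<2-\alpha(1-z_1)$ is sufficient. If it converges and $2\mu m_1\le T_1$, then $\mathrm{EMSE}(t)-\mathrm{EMSE}(\infty)$ is eventually of one sign or is identically zero.*

**Proof of Theorems 2 and 3.** As in the analysis without delay [10], we treat $B$ as a rank-one perturbation of a diagonal matrix. With $b=\mu m$,

$$B=D-bb^T,\qquad D=\operatorname{diag}(D_i),\qquad D_i=\frac{b_i^2(2-\alpha a_i)}{a_i}>0,\qquad H=b^TD^{-1}b .$$

Since $D_i\le 2b_iz_i^d$, all eigenvalues of $D$ and of $B$ are less than $2\mu m_1$. They are therefore less than $T_0$, because

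$$2T_1\le\frac1{d+1}<\frac2{2d+1}\le T_0 .$$

*Suppose $H<1$.* By the Cauchy–Schwarz inequality, $(b^Tf)^2\le H\,f^TDf$ for all $f$, so $B$ is positive definite. Since $BD^{-1}b=(1-H)b$, the vector $o^*=\mu\Phi D^{-1}b/(1-H)$ is an equilibrium of (7). In an eigenbasis of $B$, each coordinate of $o(t)-o^*$ satisfies (2), with $\sigma$ an eigenvalue of $B$. By Theorem 1,

$$\mathrm{EMSE}(t)\to m^To^*=\frac{\Phi H}{1-H},$$

which by (8) is the stated limit.

The difference $\mathrm{EMSE}(t)-\mathrm{EMSE}(\infty)$ is a sum of solutions of (2), one for each distinct eigenvalue. If $2\mu m_1\le T_1$, each nonzero term falls under case 1 of Theorem 1. Their ratios are distinct, so the term with the largest ratio eventually fixes the sign.

*Suppose $H\ge1$.* Choose $\eta\ge0$ with $b^T(D+\eta I)^{-1}b=1$. The vector $f=(D+\eta I)^{-1}b$ has positive entries, and $Bf=-\eta f$. Hence

$$f^To(t+1)=f^To(t)+\eta\,f^To(t-d)+\mu\Phi\,f^Tb .$$

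The initial values are nonnegative, so $f^To(t)\to\infty$. On the other hand, (7) reads

$$o_i(t+1)=o_i(t)-D_i\,o_i(t-d)+\mu b_i\,[\mathrm{EMSE}(t-d)+\Phi].$$

As $0<D_i<T_0$, the impulse response of this recursion decays geometrically, by (6) and Theorem 1. A bounded EMSE would therefore make $o(t)$ bounded. So the EMSE is unbounded.

Thus convergence is equivalent to $H<1$, and (8) gives the stated conditions. ∎

## 5. CONCLUSION

Under the independence assumption, identity (5) reduces the asymptotic behavior of each convergent mode of the DLMS mean to that of a second-order system with characteristic polynomial $z^2-2crz+r^2$. The threshold $T_1$ is its point of critical damping, $c=1$, where convergence is fastest. The threshold $T_0$ is the point where damping vanishes, $r=1$. Throughout the range of convergence, the other $d-1$ roots contribute only $O(r^{2t})$.
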